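# Lossless Structures and Slice-Rank Bounds for a Generalized S-Procedure With Affine Ellipsoidal Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter studies how the conservatism of the generalized S-procedure of Alamo, Mammarella, Dabbene and Sznaier depends on where the uncertainty enters a robust Linear Matrix Inequality (LMI). We consider affine uncertainty and call the span of the perturbation matrices its structure. For a single ellipsoid, the procedure is lossless for every nominal matrix in exactly three cases: the structure is a line, its quadratic forms share a linear factor, or it is a plane containing a nonzero semidefinite matrix. For any other structure, the worst-case loss factor over nominal matrices and ellipsoids is at least $\sqrt2$. For every structure, this worst-case factor lies between $(\kappa/4)^{1/4}$ and $(3\kappa/2)^{1/2}$, where $\kappa$ is the slice rank of the structure. The upper bound extends to intersections of $s$ centered ellipsoids, with an additional factor of order $\sqrt{\log 2s}$.**

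***Index Terms*—Linear matrix inequalities, robust semidefinite programming, S-procedure, slice rank.**

## I. Introduction

Many robust analysis and design problems require an LMI $L(X,\mathbf w)\prec0$ of size $n$ to hold for all $\mathbf w$ in a set $\mathcal W\subset\mathbb R^m$. When $\mathcal W$ is an ellipsoid or an intersection of ellipsoids, this constraint is intractable in general. Alamo, Mammarella, Dabbene and Sznaier [1] replace it by a sufficient condition with one positive definite multiplier per ellipsoid and one skew-symmetric multiplier per parameter. They prove that this generalized S-procedure is exact for one affine parameter, and they report numerical gains for several parameters.

In applications, the parameters perturb the LMI in prescribed directions, such as a few rows of a state matrix. This suggests two questions. For which directions is the procedure of [1] exact? For which does its conservatism stay bounded as $m$ and $n$ grow?

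The guarantees in the literature are mostly expressed through dimensions. For one ellipsoid, Ben-Tal, El Ghaoui and Nemirovski [2] give an LMI that is tight within the factor $\sqrt{\min\{m,n\}}$. It corresponds to a particular choice of the multipliers of [1]. Sharp dimension-dependent constants for matrix versions of the ball appear in [3], [4]. For interval uncertainty, the matrix cube theorem [5] gives a factor that depends on the ranks of the perturbation matrices.

Exactness is known for one unstructured block [6], [7]. It has also been characterized in terms of the number of blocks, for $(D,G)$-scaling [8], and in terms of the uncertainty set, for matricial relaxations [9]. These characterizations let the coefficient matrices be arbitrary.

In this letter we assume affine dependence on $\mathbf w$ and fix the span $\mathcal A$ of the perturbation matrices. We obtain three results.

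1. The dimensions $m$ and $n$ in the tightness factor can be replaced by the slice rank $\kappa\le\min\{m,n\}$ of $\mathcal A$ (Theorem 1). This recovers the factor of [2] and can improve on it by an arbitrarily large amount.
2. For a single ellipsoid, we list all structures on which the procedure is lossless for every nominal matrix (Theorem 2). The list does not depend on the ellipsoid.
3. Large slice rank forces a large loss for some ellipsoid and some nominal matrix (Theorem 3). Hence a family of structures has bounded worst-case conservatism over single ellipsoids if and only if it has bounded slice rank.

To our knowledge, neither the classification nor the connection with slice rank has appeared before. Our upper and lower bounds have different exponents. The upper exponent is optimal, and we do not know whether the lower one is.

Section II states the problem, and Section III derives the dual of the procedure. Sections IV, V and VI prove the three results in turn. Section VII compares them with known bounds on analytic examples.

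*Notation:* $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices, and $\mathcal S^n_0$ is its traceless subspace. The identity is $\mathbb I$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a subspace $\mathcal A\subseteq\mathcal S^n$, we write $U^\top\mathcal AU=\{U^\top AU:A\in\mathcal A\}$. Given $A_1,\dots,A_m\in\mathcal S^n$, we set

$$A(\mathbf w)=\sum_{i=1}^m w_iA_i,\qquad q(x,z)=(x^\top A_iz)_{i=1}^m,\qquad q(x)=q(x,x).$$

## II. Problem Formulation

The matrices $A_0,\dots,A_m\in\mathcal S^n$ may depend on the decision variable $X$, which we fix and omit. The robust constraint is

$$L(\mathbf w)=A_0+A(\mathbf w)\prec0,\quad\forall\mathbf w\in\mathcal W,\tag{1}$$

where

$$\mathcal W=\{\mathbf w:\mathbf w^\top Q_j\mathbf w\le1,\ j=1,\dots,s\},\tag{2}$$

with $Q_j\succeq0$ and $\sum_jQ_j\succ0$. By [1, Th. 2], constraint (1) holds if there are $H_j\succ0$ and $F_i=-F_i^\top$ such that

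$$\Gamma\doteq\begin{bmatrix}A_0+\sum_jH_j&\begin{matrix}\tfrac12A_1-F_1&\cdots&\tfrac12A_m-F_m\end{matrix}\\ *&-\sum_jQ_j\otimes H_j\end{bmatrix}\prec0.\tag{3}$$

We call (3) *the test*. The *structure* is $\mathcal A=\operatorname{span}\{A_1,\dots,A_m\}$, which we assume to be nonzero.

*Definition 1:* Given $A_1,\dots,A_m$ and $\mathcal W$, the *tightness factor* $\vartheta$ is the infimum of the numbers $\theta\ge1$ such that, for every $A_0\in\mathcal S^n$,

$$L(\mathbf w)\prec0\ \ \forall\mathbf w\in\theta\mathcal W\quad\Longrightarrow\quad(3)\text{ is feasible}.$$

The test is *lossless* if $\vartheta=1$. We denote by $\vartheta^\star(\mathcal A)$ the supremum of $\vartheta$ over all tuples spanning $\mathcal A$ and all single ellipsoids ($s=1$).

Since $\mathcal W$ is compact and the inequalities are strict, the implication also holds at $\theta=\vartheta$.

*Definition 2:* An *$(a,b)$-cover* of $\mathcal A$ is a subspace $\mathcal V\subseteq\mathbb R^n$ of codimension at most $a$ such that the restrictions of the quadratic forms $q_i$ to $\mathcal V$ span a space of dimension at most $b$. The *slice rank* $\kappa=\kappa(\mathcal A)$ is the least value of $a+b$.

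Thus, in suitable coordinates, deleting $a$ rows and the corresponding columns leaves at most $b$ effective parameters. This is the slice rank of [10], adapted to the form $x^\top A(\mathbf w)x$. Every structure has a $(0,m)$-cover and an $(n,0)$-cover.

### A. Motivating Example: Uncertain Rows and Columns

Consider the system $x^+=(D_0+D(\mathbf w))x$, with $D(\mathbf w)$ linear in $\mathbf w$. Given $S\succ0$, the Lyapunov inequality studied in [1] is

$$-\begin{bmatrix}X&X(D_0+D(\mathbf w))^\top&XS^{\frac12}\\ *&X&0\\ *&*&\mathbb I\end{bmatrix}\prec0.\tag{4}$$

As a quadratic form in $(\xi_1,\xi_2,\xi_3)$, its uncertain part is $-2\xi_2^\top D(\mathbf w)X\xi_1$. Suppose that the uncertain entries lie in the union of $a_1$ rows and $a_2$ columns. The form then vanishes when $a_1$ entries of $\xi_2$ and $a_2$ entries of $X\xi_1$ are zero. Hence there is an $(a_1+a_2,0)$-cover for every $X$, whatever the number of states and parameters.

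## III. The Dual of the Generalized S-Procedure

Call a tuple $Y=(Y_1,\dots,Y_m)$ of matrices in $\mathcal S^k$ *admissible* if

$$\sum_{i,l=1}^m(Q_j)_{il}Y_iY_l\preceq\mathbb I,\quad j=1,\dots,s.\tag{5}$$

For $V\in\mathbb R^{n\times k}$, let $\Phi(V,Y)=\sum_i\operatorname{Tr}(V^\top A_iVY_i)$. The following lemma is a standard separation argument, in the spirit of [8], [11].

*Lemma 1:* The test is infeasible if and only if there are $k\ge1$, a nonzero $V\in\mathbb R^{n\times k}$ and an admissible $Y$ such that

$$\operatorname{Tr}(V^\top A_0V)+\Phi(V,Y)\ge0.\tag{6}$$

*Proof:* For a symmetric block matrix $Z=[Z_{il}]_{i,l=0}^m$, we have

$$\begin{aligned}\operatorname{Tr}(\Gamma Z)={}&\operatorname{Tr}(A_0Z_{00})+\sum_{i\ge1}\operatorname{Tr}\big((A_i-2F_i)Z_{i0}\big)\\&+\sum_j\operatorname{Tr}\Big(H_j\big(Z_{00}-\sum_{i,l\ge1}(Q_j)_{il}Z_{il}\big)\Big).\end{aligned}$$

Given $V$ and $Y$ as in the statement, put $Y_0=\mathbb I$ and $Z_{il}=VY_iY_lV^\top$. Then $0\ne Z\succeq0$ and $\operatorname{Tr}(\Gamma Z)\ge0$ for all multipliers, so (3) is infeasible.

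Conversely, if (3) is infeasible, separation from the negative definite cone gives $0\neq Z\succeq0$ with $\operatorname{Tr}(\Gamma Z)\ge0$ for all multipliers. Scaling the multipliers shows that each $Z_{i0}$ is symmetric, and that

$$\sum_{i,l\ge1}(Q_j)_{il}Z_{il}\preceq Z_{00},\qquad\sum_{i\ge0}\operatorname{Tr}(A_iZ_{i0})\ge0.\tag{7}$$

Since $\sum_jQ_j\succ0$, the equality $Z_{00}=0$ would force $Z=0$. Hence $Z_{00}=VV^\top$ with $V\neq0$ of full column rank. Each $Z_{i0}$ is symmetric and vanishes on $\ker Z_{00}$, so $Z_{i0}=VY_iV^\top$ with $Y_i$ symmetric. The Schur complement gives $[Z_{il}]_{i,l\ge1}\succeq[VY_iY_lV^\top]_{i,l\ge1}$. Thus (7) implies (5) and (6). ∎

*Remark 1:* By Lemma 1, $\vartheta$ is unchanged by a congruence of the $A_i$ and by an invertible linear change of $\mathbf w$. For $s=1$ we may therefore take $\mathcal W$ to be the unit ball. After rotating $\mathbf w$ and deleting zero matrices, we may also take the $A_i$ to be linearly independent.

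All our lower bounds come from the next lemma.

*Lemma 2:* Let $\mathcal W$ be the unit ball, let $U\in\mathbb R^{n\times k}$ have full column rank, and put $B_i=U^\top A_iU$. Suppose that $\sum_{i\le r}B_i^2=\gamma^2\mathbb I$ for some $r\le m$ and $\gamma>0$. Then

$$\vartheta\ge\gamma/\eta,\qquad\eta\doteq\max_{|\mathbf w|\le1}\Big\|\sum_{i=1}^mw_iB_i\Big\|.$$

*Proof:* After a congruence, $U=[\mathbb I\ \ 0]^\top$. Let $0<\theta<\gamma/\eta$ and $A_0=\operatorname{diag}(-\gamma\mathbb I,-c\mathbb I)$. The leading block of $L(\mathbf w)$ is negative definite on the compact set $\theta\mathcal W$. Hence so is $L(\mathbf w)$, if $c$ is large. However, (5) and (6) hold with $V=U$, $Y_i=B_i/\gamma$ for $i\le r$, and $Y_i=0$ otherwise. ∎

*Proposition 1:* If $U^\top\mathcal AU\supseteq\mathcal S_0^k$ for some $U\in\mathbb R^{n\times k}$ with $k\ge2$, then $\vartheta^\star(\mathcal A)\ge\sqrt{(k+2)/2}$.

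*Proof:* The matrix $U$ has full column rank, since $\mathcal S^k_0$ contains a nonsingular matrix. Choose $A_1,\dots,A_r\in\mathcal A$ such that $B_1,\dots,B_r$ form a Frobenius-orthonormal basis of $\mathcal S^k_0$. Then

$$\sum_{i\le r}B_i^2=\Big(\frac{k+1}2-\frac1k\Big)\mathbb I=\frac{(k+2)(k-1)}{2k}\,\mathbb I.$$

Complete the tuple to a spanning one with matrices of norm at most $\varepsilon$. A traceless symmetric matrix of unit Frobenius norm has spectral norm at most $\sqrt{(k-1)/k}$. Hence $\eta\le\sqrt{(k-1)/k}+O(\varepsilon)$. Apply Lemma 2 and let $\varepsilon\to0$. ∎

## IV. Upper Bound in Terms of the Slice Rank

The set $\mathcal W$ enters our bound only through the loss of the scalar S-procedure. Let $\lambda=\lambda(\mathcal W)$ be the least number such that

$$\operatorname{Tr}(G\Sigma)\le\lambda\,\max_{\mathbf w\in\mathcal W}\mathbf w^\top G\mathbf w\ \max_j\operatorname{Tr}(Q_j\Sigma)\tag{8}$$

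for all $G,\Sigma\succeq0$. The following estimates are known.

- If $s=1$, then $\lambda=1$.
- If the $Q_j$ are diagonal in common coordinates, then $\lambda\le\pi/2$ by Nesterov's theorem [12]. This includes boxes and Cartesian products of ellipsoids.
- In general, $\lambda\le2\ln(2s^2)$; see [13] for estimates of this type.

To check the last estimate, scale both maxima in (8) to one and let $g$ be a centered Gaussian vector with covariance $\Sigma$. Then $g^\top Gg\le\max_jg^\top Q_jg$ and $\mathbb E\exp(g^\top Q_jg/4)\le\sqrt2$. Jensen's inequality gives $\operatorname{Tr}(G\Sigma)\le4\ln(\sqrt2s)$.

*Theorem 1:* Suppose that $\mathcal A$ has an $(a,b)$-cover.

(a) For every $\mathcal W$ of the form (2), $\vartheta\le\sqrt{\tfrac32\lambda(\mathcal W)(a+b)}$.

(b) If $s=1$ and $ab=0$, then $\vartheta\le\sqrt{a+b}$. For every such pair $(a,b)\ne(0,0)$, equality holds for some data.

*Proof:* Let $\theta$ be the claimed bound, and suppose that $L\prec0$ on $\theta\mathcal W$. After a congruence, $A_0=-\mathbb I$. Since $\mathcal W$ is symmetric and compact, $\max_{\mathcal W}\|A(\mathbf w)\|<1/\theta$. By Lemma 1 and homogeneity, it suffices to prove $\Phi(V,Y)\le\theta$ whenever $Y$ is admissible and

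$$\|V\|_F=1,\qquad\|A(\mathbf w)\|\le1\quad\forall\mathbf w\in\mathcal W.\tag{9}$$

*Step 1: splitting $\Phi$.* Let $\mathcal V$ be the cover. Its preimage under $V$ has codimension at most $a$. We may replace $(V,Y_i)$ by $(VO,O^\top Y_iO)$ with $O$ orthogonal. We can therefore assume that $V=[V_1\ V_2]$, where the columns of $V_2$ lie in $\mathcal V$ and $V_1$ has at most $a$ columns, which are nonzero and mutually orthogonal.

Let $I$ and $J$ index the columns $v_\alpha$ of $V_1$ and $V_2$, respectively, and put $p=\|V_1\|_F^2$. Let $y_{\alpha\beta}\in\mathbb R^m$ collect the $(\alpha,\beta)$ entries of $Y_1,\dots,Y_m$. The diagonal entries of (5) give

$$\sum_\beta y_{\alpha\beta}^\top Q_jy_{\alpha\beta}\le1\quad\text{for all }\alpha,j.\tag{10}$$

Set $c_\beta=1$ on $I$ and $c_\beta=2$ on $J$. Then $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\sum_{\alpha\in I}\sum_\beta c_\beta\,v_\beta^\top A(y_{\alpha\beta})v_\alpha,\qquad\Phi_2=\sum_{\alpha,\beta\in J}v_\beta^\top A(y_{\alpha\beta})v_\alpha.$$

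*Step 2: the deleted rows.* Apply (8) to the form $\mathbf w\mapsto|A(\mathbf w)v_\alpha|^2$ and to $\Sigma=\sum_\beta y_{\alpha\beta}y_{\alpha\beta}^\top$. By (9) and (10),

$$\sum_\beta|A(y_{\alpha\beta})v_\alpha|^2\le\lambda|v_\alpha|^2.$$

Also $\sum_\beta c_\beta^2|v_\beta|^2=4-3p$. The Cauchy–Schwarz inequality yields

$$\Phi_1\le\sqrt{\lambda(4-3p)}\sum_{\alpha\in I}|v_\alpha|\le\sqrt{\lambda a\,p(4-3p)}.\tag{11}$$

*Step 3: the remaining parameters.* Let $\tilde Y_i$ be the $J\times J$ block of $Y_i$. This tuple is admissible. Indeed, each left-hand side of (5) is a sum of squares of linear combinations of the $Y_i$, and the square of a principal block of a symmetric matrix is dominated by the same block of its square.

Let $\Pi$ be the orthogonal projector onto $\mathcal V$. Regard $f_i=\Pi A_i\Pi V_2$ and $g_i=V_2\tilde Y_i$ as vectors, with Gram matrices $G$ and $\Sigma$. The $f_i$ span a space of dimension at most $b$. Hence $R=\sum_if_ig_i^\top$ has rank at most $b$, and

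$$\Phi_2=\operatorname{Tr}R\le\sqrt b\,\|R\|_F=\sqrt{b\operatorname{Tr}(G\Sigma)}.$$

By (9), $\mathbf w^\top G\mathbf w\le1-p$ on $\mathcal W$. By admissibility, $\operatorname{Tr}(Q_j\Sigma)\le1-p$. Thus (8) gives

$$\Phi_2\le\sqrt{\lambda b}\,(1-p).\tag{12}$$

Combining (11) and (12), we obtain

$$\Phi\le\sqrt{\lambda(a+b)}\,\sqrt{1+2p-2p^2}\le\sqrt{\tfrac32\lambda(a+b)}.$$

This proves (a). If $a=0$, then $p=0$, and (12) gives the bound in (b).

*Step 4: the case $s=1$, $b=0$.* Take $\mathcal W$ to be the unit ball. Then $|q(x)|\le|x|^2$ for all $x$, the map $q$ vanishes on $\mathcal V$, and $\Phi_2=0$. We may assume that $p>0$.

We first use a two-point argument similar to the rank-one decomposition of [14]. Let $x\in\mathbb R^n$ and $0\ne z\in\mathcal V$. The equation $|x+tz|^2=|x|^2+|z|^2$ has two real roots with product $-1$. The zero-mean random variable $t$ supported on them has $\mathbb Et^2=1$. Since $q(x+tz)=q(x)+2t\,q(x,z)$, averaging its squared norm gives

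$$|q(x)|^2+4|q(x,z)|^2\le(|x|^2+|z|^2)^2.$$

Apply this with $z=\sqrt{1-p}\,v_\beta/|v_\beta|$ for the nonzero columns of $V_2$, and average with weights $|v_\beta|^2/(1-p)$. For $|x|^2=p$ we get

$$|q(x)|^2+4\sum_{\beta\in J}|q(x,v_\beta)|^2\le1.\tag{13}$$

If $p=1$, then (13) is immediate.

Now put $\pi_\alpha=|v_\alpha|^2/p$ for $\alpha\in I$, and choose $x$ at random. With probability $1/2$, let $x=\sum_{\alpha\in I}\pm v_\alpha$ with independent uniform signs. Otherwise, draw $\alpha$ with law $\pi$ and let $x=v_\alpha/\sqrt{\pi_\alpha}$. Then $|x|^2=p$ and $\mathbb E\,xx^\top=V_1V_1^\top$. With all indices in $I$,

$$\mathbb E|q(x)|^2=\sum_{\alpha\ne\beta}|q(v_\alpha,v_\beta)|^2+\frac12\Big|\sum_\alpha q(v_\alpha)\Big|^2+\frac12\sum_\alpha\frac{|q(v_\alpha)|^2}{\pi_\alpha}.$$

The last two terms add up to at least $\sum_\alpha|q(v_\alpha)|^2$. This follows coordinatewise from

$$\Big(\sum\xi_\alpha\Big)^2+\sum\frac{\xi_\alpha^2}{\pi_\alpha}\ge\Big(\sum\xi_\alpha\Big)^2+\Big(\sum|\xi_\alpha|\Big)^2\ge2\sum\xi_\alpha^2.$$

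Taking expectations in (13) therefore gives $\sum_{\alpha\in I}\sum_\beta c_\beta^2|q(v_\alpha,v_\beta)|^2\le1$, where $\beta$ ranges over $I\cup J$. By Cauchy–Schwarz and (10),

$$\Phi_1=\sum_{\alpha\in I}\sum_\beta c_\beta\,q(v_\alpha,v_\beta)^\top y_{\alpha\beta}\le\sqrt a.$$

*Step 5: equality in (b).* Use Lemma 2 with $U=\mathbb I$. For $a=0$, take $b$ anticommuting symmetric orthogonal matrices, a standard example (see [3], [4]). Then $\gamma=\sqrt b$ and $\eta=1$. For $b=0$, take

$$A(\mathbf w)=\begin{bmatrix}0&\Delta\\\Delta^\top&0\end{bmatrix},$$

where $\mathbf w$ lists the entries of $\Delta\in\mathbb R^{a\times a}$. Then $\gamma=\sqrt a$ and $\eta=1$. ∎

## V. Family of Lossless Structures

Consider the following three types of structure.

- **Type 1:** $\dim\mathcal A=1$.
- **Type 2:** the quadratic forms of $\mathcal A$ share a linear factor. Equivalently, $A_i=uc_i^\top+c_iu^\top$ for a common vector $u$.
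- **Type 3:** $\dim\mathcal A=2$, and $\mathcal A$ contains a nonzero positive semidefinite matrix.

We first show that every other structure contains the same $2\times2$ obstruction.

*Lemma 3:* Suppose that $\mathcal A$ is of none of the three types. Then there is $U\in\mathbb R^{n\times2}$ such that $U^\top\mathcal AU=\mathcal S^2$ if $\dim\mathcal A\ge3$, and $U^\top\mathcal AU=\mathcal S_0^2$ if $\dim\mathcal A=2$.

*Proof:* Let $A_1,\dots,A_m$ be a basis of $\mathcal A$, and suppose that no such $U$ exists. We show that $\mathcal A$ is of Type 2, a contradiction.

*Case $m\ge3$.* For all $x$ and $z$, the vectors $q(x)$, $q(x,z)$ and $q(z)$ are linearly dependent, since otherwise $U=[x\ z]$ would work.

There is an $x$ with $q(x)\ne0$ such that some $q(x,z)$ is not a multiple of $q(x)$. Otherwise $q_2/q_1$ would have zero gradient wherever $q_1\ne0$, and $A_2$ would be a multiple of $A_1$. Fix such an $x$, and change the basis so that $q(x)=(0,\dots,0,1)$. The linear forms $\ell_i(z)=x^\top A_iz$, $i<m$, are not all zero. The dependence above gives the polynomial identities

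$$\ell_iq_l=\ell_lq_i,\qquad i,l<m.$$

A linear relation among the $\ell_i$ would imply the same relation among the $q_i$. Hence the $\ell_i$ are independent. It follows from $\ell_1q_2=\ell_2q_1$ that $q_1=\phi\ell_1$ for a nonzero linear form $\phi$. Then $q_i=\phi\ell_i$ for all $i<m$.

Suppose that $\phi$ does not divide $q_m$. A generic $z\in\ker\phi$ then satisfies $q_m(z)\ne0$ and $(\ell_1(z),\ell_2(z))\ne0$. For generic $z'$, the form $\phi$ is nonzero on the plane spanned by $z$ and $z'$, and $\ell_1,\ell_2$ are independent there. On that plane, $q_1$ and $q_2$ are independent and vanish at $z$, whereas $q_m(z)\neq0$. Thus $U=[z\ z']$ would work. We conclude that $\phi$ divides every $q_i$.

*Case $m=2$.* Every nonzero element of $\mathcal A$ is indefinite. By Dines' theorem [15], the joint range of two real quadratic forms is a convex cone. Here it lies in no half-plane, so $q(\mathbb R^n)=\mathbb R^2$.

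We claim that every nonzero form in $\mathcal A$ is a product of two linear forms. Let $P,R$ be any basis of $\mathcal A$. The sets

$$C_\pm=\{x:x^\top Px=0,\ \pm x^\top Rx>0\}$$

are nonempty. Suppose that $x^\top Pz\ne0$ for some $x\in C_+$ and $z\in C_-$. Scale them so that $x^\top Rx=-z^\top Rz$, and put $U=[x\ z]$. Then $U^\top PU$ and $U^\top RU$ are independent and traceless, which we excluded. Hence $x^\top Pz=0$ on $C_+\times C_-$. As $P\ne0$, one of the two sets lies in a hyperplane.

That set contains a point $x$ with $Px\ne0$. Indeed, if $Px=0$, we can add to $x$ a small vector $u$ with $u^\top Pu=0$ and $Pu\ne0$, which exists because $P$ is indefinite. Near such a point, the quadric $\{x:x^\top Px=0\}$ is a smooth hypersurface contained in the hyperplane. The form therefore vanishes on an open subset of the hyperplane, and so on all of it. This proves the claim.

Write $q_1=\phi_1\phi_2$ and $q_2=\phi_3\phi_4$. In each product the factors are independent, because the form is indefinite. Let $d$ be the dimension of the span of $\phi_1,\dots,\phi_4$.

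If $d=4$, then $q_1+q_2$ has rank four, contrary to the claim. If $d=2$, choose $x,z$ with $q(z)=-q(x)\ne0$. These vectors are independent modulo the common kernel of the $\phi_i$, so $U=[x\ z]$ would work.

Hence $d=3$. We may assume that $\phi_1,\phi_2,\phi_3$ are independent and that $\phi_4=c_1\phi_1+c_2\phi_2+c_3\phi_3$. In these three coordinates, the determinant of $q_1+tq_2$ is $t(c_1c_2t-c_3)/4$. By the claim it vanishes for all $t$, so $c_3=c_1c_2=0$. Thus $\phi_4$ is a multiple of $\phi_1$ or $\phi_2$, and is a common factor. ∎

*Theorem 2:* Let $\mathcal W$ be any single ellipsoid. The test is lossless if and only if $\mathcal A$ is of Type 1, 2 or 3. For every other structure, $\vartheta^\star(\mathcal A)\ge\sqrt2$.

*Proof:* By Remark 1, let $\mathcal W$ be the unit ball and let the $A_i$ be independent.

*Sufficiency.* Types 1 and 2 have a $(0,1)$-cover and a $(1,0)$-cover, respectively, so Theorem 1(b) applies. For Type 3, rotate $\mathbf w$ so that $A_1\succeq0$. Suppose that (1) holds, and let $V\ne0$ and $Y_1^2+Y_2^2\preceq\mathbb I$. After an orthogonal change of basis, $Y_2$ is diagonal, with entries $\tau_\alpha\in[-1,1]$. The square root is operator monotone, so

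$$Y_1\preceq(Y_1^2)^{\frac12}\preceq(\mathbb I-Y_2^2)^{\frac12}.$$

Since $V^\top A_1V\succeq0$, it follows that

$$\operatorname{Tr}(V^\top A_0V)+\Phi(V,Y)\le\sum_\alpha v_\alpha^\top L\Big(\sqrt{1-\tau_\alpha^2},\,\tau_\alpha\Big)v_\alpha<0,$$

where the $v_\alpha$ are the columns of $V$. By Lemma 1, the test is feasible.

*Necessity.* Suppose that $\mathcal A$ is of none of the three types. Take $U$ from Lemma 3 and write

$$B_i=U^\top A_iU=\begin{bmatrix}t_i+e_i&f_i\\f_i&t_i-e_i\end{bmatrix}.$$

We first arrange that $t\in\mathbb R^m$ is orthogonal to $e$ and $f$. If the $B_i$ span $\mathcal S^2_0$, then $t=0$. If they span $\mathcal S^2$, minimize $\sum_i(\operatorname{Tr}T^\top B_iT)^2$ over all $T$ with $\det T=1$. The minimum is attained, because $\mathbb I$ is a combination of the $B_i$ and the objective is therefore at least a positive multiple of $\|T\|_F^4$. Replace $U$ by $UT$. Stationarity gives $\sum_i\operatorname{Tr}(B_i)\operatorname{Tr}(B_iE)=0$ for all $E\in\mathcal S_0^2$, which is the required orthogonality.

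Consequently,

$$\sum_iB_i^2=\gamma^2\mathbb I,\qquad\gamma^2=|t|^2+|e|^2+|f|^2.$$

For a unit vector $x\in\mathbb R^2$, the vector $(x^\top B_ix)_i$ equals $t+e\cos\tau+f\sin\tau$ for some $\tau$. Its squared norm is $\gamma^2-|f\cos\tau-e\sin\tau|^2$. The vectors $e$ and $f$ are independent, because the span of the $B_i$ contains $\mathcal S^2_0$. Hence $\eta<\gamma$ in Lemma 2, and $\vartheta>1$.

The last assertion follows from Lemma 3 and Proposition 1 with $k=2$. ∎

*Remark 2:* Losslessness for Type 1 is [1, Lemma 3]. For Type 2, a different exact LMI follows from Petersen's lemma [6]. The main new points are Type 3 and the completeness of the list. The theorem concerns the test (3) and all nominal matrices. Other structures can still be treated exactly for particular $A_0$, or with richer multipliers such as those of [16].

## VI. Structures of Large Slice Rank

Let $\mu=\mu(\mathcal A)$ be the largest $k$ such that $U^\top\mathcal AU=\mathcal S^k$ for some $U\in\mathbb R^{n\times k}$. If one $U$ has this property, then almost every $U$ does. Thus $\mu$ can be found by rank computations at random matrices.

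The next lemma shows that large slice rank forces large $\mu$. It is an explicit real version of the known universality of high-rank tensors [17], [18]. A related quadratic bound between geometric rank and subrank is given in [19]. The last part of the proof is a tangent-space argument of the kind used in [20].

*Lemma 4:* $\kappa\le\mu(\mu+4)$.

*Proof:* If $\mu=n$, then $\kappa\le\mu$. Otherwise put $k=\mu+1\le n$. For $U\in\mathbb R^{n\times k}$, let $\varphi_U:\mathcal A\to\mathcal S^k$ be the map $A\mapsto U^\top AU$. Its maximal rank $r$ is at most $k(k+1)/2-1$.

Work on the nonempty open set where $U$ has full column rank and $\varphi_U$ has rank $r$. We shrink this set when needed. Recall that, for a smooth family of linear maps of constant rank, any kernel vector extends locally to a smooth family of kernel vectors.

Applied to the adjoint of $\varphi_U$, this gives a smooth nonzero $N(U)\in\mathcal S^k$ such that

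$$\operatorname{Tr}\big(N(U)\,U^\top AU\big)=0,\quad\forall A\in\mathcal A.$$

Differentiate at $U$ in a direction $\dot U$, for a fixed $A\in\ker\varphi_U$. The term containing $\dot N$ vanishes, leaving $\operatorname{Tr}(\dot U^\top AUN)=0$. Since $\dot U$ is arbitrary,

$$AUN(U)=0,\quad\forall A\in\ker\varphi_U.\tag{14}$$

Let $z(U)$ be a column of $N(U)$ that is nonzero on our open set, and put $x(U)=Uz(U)\ne0$. By (14), the map $\psi_U:\mathcal A\to\mathbb R^n$ given by $A\mapsto Ax(U)$ has rank at most $r$. Shrink the set so that this rank is constant, and fix $U$ in it. Let $\mathcal K$ and $\mathcal R$ be the kernel and range of $\psi_U$.

Extend $A\in\mathcal K$ to a smooth family of kernel elements and differentiate $Ax=0$. This gives $A\dot x=-\dot Ax\in\mathcal R$. Hence $A\mathcal T\subseteq\mathcal R$ for all $A\in\mathcal K$, where $\mathcal T$ is spanned by $x$ and all the derivatives

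$$\dot x=\dot Uz+U\dot z.$$

Since $\dot Uz$ is arbitrary, $\mathcal T+\operatorname{range}U=\mathbb R^n$. Both summands contain $x$, so $\mathcal T$ has codimension at most $k-1$.

Every form in $\mathcal K$ vanishes on $\mathcal V=\mathcal T\cap\mathcal R^\perp$. Moreover, $\dim\mathcal R\le r$, and $\mathcal K$ has codimension at most $r$ in $\mathcal A$. Thus $\mathcal V$ is a $(k-1+r,\,r)$-cover, and

$$\kappa\le k-1+2r\le k^2+2k-3=\mu(\mu+4).\qquad∎$$

We can now state the two-sided estimate, in which neither $m$ nor $n$ appears.

*Theorem 3:* For every nonzero structure $\mathcal A$,

$$\Big(\frac\kappa4\Big)^{1/4}\le\vartheta^\star(\mathcal A)\le\Big(\frac{3\kappa}2\Big)^{1/2}.\tag{15}$$

If $\mu\ge2$, then also

$$\sqrt{\frac{\mu+2}2}\le\vartheta^\star(\mathcal A)\le\sqrt{\frac32}\,(\mu+2).\tag{16}$$

*Proof:* The upper bounds follow from Theorem 1(a) with $\lambda=1$ and from Lemma 4. Proposition 1 gives the lower bound in (16). For $\mu\ge2$, that bound implies the lower bound in (15), since $\kappa\le(\mu+2)^2$. If $\mu=1$, Lemma 3 shows that $\dim\mathcal A\le2$ or that $\mathcal A$ is of Type 2. Then $\kappa\le2$, and the lower bound in (15) is trivial. ∎

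*Remark 3:* Both exponents in (16) are optimal. For $\mathcal A=\mathcal S^k$, we have $\mu=k$ and $\vartheta^\star\le\sqrt k$ by Theorem 1(b). For $m$ anticommuting symmetric orthogonal matrices, we have $\vartheta^\star=\sqrt m$, $\mu\le\sqrt{2m}$ and $\kappa\le m$. The second example also shows that the upper exponent in (15) is optimal.

Large slice rank also obstructs every other exact LMI formulation, provided that the perturbation matrices may vary within $\mathcal A$.

*Corollary 1:* If $\kappa(\mathcal A)\ge78$, then the set

$$\mathcal C(\mathcal A)=\{(A_0,\dots,A_3)\in\mathcal S^n\times\mathcal A^3:L(\mathbf w)\prec0\ \ \forall\,|\mathbf w|\le1\}$$

is not a projection of the solution set of a finite LMI.

*Proof:* By Lemma 4, $U^\top\mathcal AU=\mathcal S^8$ for some $U$. The map $A_i\mapsto U^\top A_iU$ sends $\mathcal C(\mathcal A)$ onto $\mathcal C(\mathcal S^8)$. For surjectivity, lift the three perturbation matrices and extend the nominal matrix by a large negative block, as in Lemma 2.

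Intersect $\mathcal C(\mathcal S^8)$ with the tuples that are real representations of $4\times4$ Hermitian matrices. The $2\times2$ density matrices form a Euclidean ball in $\mathbb R^3$. The closure of this section is therefore linearly isomorphic to the cone of positive maps from $2\times2$ to $4\times4$ complex matrices. Its dual is the cone generated by the separable states on $\mathbb C^4\otimes\mathbb C^2$.

Projections of LMI sets are closed under linear images, affine sections and duality [21]. However, Fawzi [22, Th. 1] proved that this set of separable states is not such a projection. ∎

## VII. Improvement With Respect to Known Bounds

### A. Role of the Skew-Symmetric Multipliers

For the unit ball, the LMI of [2] is (3) with $H_1=-A_0/2$ and $F_i=0$. Theorem 1(b), applied to the $(0,m)$- and $(n,0)$-covers, recovers its factor $\sqrt{\min\{m,n\}}$ for the full test. The improvement for other covers requires the $F_i$.

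To see this, let $u_0,\dots,u_m$ be the standard basis of $\mathbb R^{m+1}$, and take $A_i=u_0u_i^\top+u_iu_0^\top$ and $A_0=-\gamma\mathbb I$. Constraint (1) holds on the unit ball exactly when $\gamma>1$. With $F_i=0$ and any $H_1\succ0$, the test becomes

$$H_1+\tfrac14\sum_iA_iH_1^{-1}A_i\prec\gamma\mathbb I.$$

This implies $H_1\prec\gamma\mathbb I$, and then $\sum_iA_i^2\prec4\gamma^2\mathbb I$. Hence $\gamma>\sqrt m/2$. With free $F_i$, Theorem 2 shows that every $\gamma>1$ is certified.

### B. Lyapunov Inequalities

Return to (4) with a single ellipsoid, and let $S_{\mathcal X}(\theta)$ be its robust feasibility set for $\theta\mathcal W$. By Theorem 1(b), the set $\hat S_{\mathcal X}$ of matrices $X$ certified by the test satisfies

$$S_{\mathcal X}\big(\sqrt{a_1+a_2}\big)\subseteq\hat S_{\mathcal X}\subseteq S_{\mathcal X}(1).$$

For example, with 200 states and two fully uncertain rows, we have $m=400$ and $n=600$. The dimension bound gives the factor $20$, whereas Theorem 1 gives $\sqrt2$. For a companion matrix whose coefficients lie in an ellipsoid, the test is exact.

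Type 3 arises for $\dot x=(D_0+w_1\mathbb I+w_2D_2)x$ with a Lyapunov matrix $P\succ0$. Here $A_1=2P$, so the test is exact for every $D_0$, every $D_2$ and every centered ellipse.

## VIII. Conclusion

For affine uncertainty in one ellipsoid, the generalized S-procedure of [1] is lossless on exactly three types of structure. On every structure, its worst-case tightness factor is polynomially equivalent to the slice rank. It remains open whether the exponent $1/4$ in (15) can be raised, and we do not know the order of $\vartheta^\star$ even for the diagonal matrices. The lossless structures for intersections of ellipsoids and for quadratic dependence on $\mathbf w$ also remain to be classified.
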